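\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bits}{\mathsf{bits}}
\newcommand{\labels}{\mathsf{labels}}

\title{Active Learning Matches Compression in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The active nearest-neighbor learner of Kontorovich, Sabato and Urner builds its compression set from about as many labels as the set has points. We ask whether every way of compressing the labels of a pool can be matched so cheaply, and show that it can. Suppose that each binary labeling of a pool of $m$ points in a metric space can be encoded in $H$ bits, with error at most $C$ times its noisy-margin error $\nu(t)$. Then $O_\epsilon(H\log(2m/H))$ label queries, made in two rounds, give expected error at most $(1+\epsilon)C\nu(t)$. A single round gives $O(C\nu(t))$, for any number of classes. The logarithmic factor is necessary. This determines the label complexity of every pool, up to that factor and the slack $\epsilon$, and shows that neither further rounds nor arbitrary yes/no questions can save more. The bound can be exponentially smaller than the net size. Our learners are not computationally efficient.
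\end{abstract}

\section{Introduction}

A pool-based active learner sees a collection of unlabeled points and pays for each label that it reads. When the points lie in a metric space, a natural benchmark for its error is the \emph{noisy-margin error} $\nu(t)$. This is the smallest fraction of the pool whose removal leaves differently labeled points at distance at least $t$. It is defined for every labeling, and involves no hypothesis class or distributional assumption.

\citet{KSU} showed how to compete with this benchmark. At a given scale $t$, their algorithm MARMANN takes a $t/2$-net of the pool and relabels each net point by a vote among a few random points of its Voronoi cell. The resulting nearest-neighbor rule has sample error at most $4\nu(t)$ with high probability. For two classes, this rule is described by one bit per net point, and each bit costs logarithmically many labels.

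The agreement between bits and labels seems to rely on a special feature of nets: each bit governs one cell, and the cells are known in advance. But nets can be a very wasteful description, and a better one need not be local at all. Its encoder may inspect all the labels before deciding what to say. This leads to our question.
\begin{quote}
\emph{If an encoder that sees all the labels can guarantee error $C\nu(t)$ using $H$ bits, how many labels does an active learner need for the same guarantee?}
\end{quote}
For general hypothesis classes the answer is discouraging. The indicator of one point out of $m$ takes $\log_2 m$ bits to describe and $\Omega(m)$ labels to find. We show that for the noisy margin such a gap never occurs, in any metric space.

\textbf{Our contributions}. Theorem~\ref{thm:main} shows that $O_\epsilon(H\log(2m/H))$ labels, requested in two rounds, suffice for expected error $(1+\epsilon)C\nu(t)$. Thus even the leading constant of the encoder is retained. One round suffices for error $O(C\nu(t))$, and this version holds for any number of classes. Theorem~\ref{thm:lower} shows that the logarithmic factor cannot be removed, even by a fully adaptive learner that may lose any constant factor in the error.

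A learner that reads $q$ binary labels is itself a $q$-bit encoder. Our bound is therefore nearly optimal on \emph{every} pool (Corollary~\ref{cor:char}), whereas the net size is optimal only on worst-case pools. The difference can be exponential. On the Hamming cube there are scales at which polylogarithmically many labels suffice, while no partition into $\sqrt m$ cells that is fixed in advance gives comparable accuracy (Theorem~\ref{thm:cube}). Finally, Theorem~\ref{thm:select} adds selection of the scale, and yields a nearest-neighbor classifier with a generalization guarantee.

\textbf{Our approach}. By the minimax theorem we may assume that the labeling is drawn from a known prior. A uniform sample of $O(H)$ points in a region identifies a codeword that is nearly best there, up to a small constant additive error. The difficulty is that we need errors proportional to $\nu(t)$, which may be tiny. We overcome it by considering the parity of $k$ independent labelings. Its noisy-margin error is at most the sum of theirs, so the code still applies to it. On the other hand, predicting the parity to constant accuracy requires predicting each labeling to accuracy $O(1/k)$. Hence the same $O(H)$ points are far more informative than the additive bound suggests. We apply this to regions of roughly equal prediction error, and a co-area inequality shows that these regions are cheap to cut apart.

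\textbf{Paper structure}. Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:region} develops the parity argument. Sections~\ref{sec:first} and~\ref{sec:second} construct the two rounds of queries and prove Theorem~\ref{thm:main}. Section~\ref{sec:select} treats model selection, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} lists open questions.

\subsection{Related Work}

Compression-based nearest-neighbor learning under a noisy margin was developed by \citet{GKN14,GKN17} and made active by \citet{KSU}. The lower bound in the latter work is proved on one family of distributions, and does not address what a given pool requires.

The easy direction of our characterization is classical. \citet{KMT} related the number of arbitrary yes/no questions needed for learning to metric entropy, and \citet{SU} recently studied pool-based learning as a form of lossy compression. The converse fails for general classes \citep{Das04}, and richer questions can be exponentially more useful than labels \citep{KLMZ}. Label complexity is instead controlled by quantities such as the star number \citep{HY} or the size of a compression set for the entire version space \citep{WHE}. \citet{PZ} give an agnostic learner that competes with the optimal one for every class, marginal distribution and known noise level. Its overhead is the logarithm of a covering number, which is the analogue of $H$. Our benchmark is more specific, but the overhead is only $O(\log m)$.

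In graph-based active learning the error is compared with the size of the cut induced by the labels. \citet{GB09,GB11} give deterministic bounds for a non-adaptively chosen query set, for cuts and for general symmetric submodular functions. \citet{CGVZ} give a choice for trees that is optimal up to constants, and \citet{JMP} give an approximation algorithm for general graphs. The bounds of Guillory and Bilmes hold even if the labels are chosen after the query set. For the noisy margin this is too much to ask, since the noise could be placed on exactly the queried points, and randomization is essential. In approximation theory, \citet{KU} prove a result in the same spirit as ours, comparing function values with arbitrary linear measurements in Hilbert spaces.

Several ideas in our proofs come from elsewhere. The closest precedent for the parity argument is the sparsification theorem of \citet{BG}. Following \citet{Gil}, they take unions of independent copies of a sparse random set, and combine this with the minimax theorem. We use parities, through the information-theoretic form of the XOR lemma \citep{Yao}. Rounding by level sets is standard for vertex cuts \citep[e.g.,][]{GVY}, as is the shifting of thresholds \citep{HM}. The reduction from many classes to two is the usual one by error-correcting output codes \citep[see][]{GS}.

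\subsection{A Remark on Noise Levels}

We require the encoder to satisfy its guarantee for all labelings, as a relabeled net does. A code for the nearly noiseless labelings alone would not suffice. For example, take the pool $\{1,\ldots,m\}$ with $t=2$. The labelings with $\nu(t)\le 2/m$ change value at most four times, so $O(\log m)$ bits describe them exactly. But they include the indicators of all intervals, so error $C\nu(t)$ on them requires $\Omega(m/C)$ labels. The same pool also carries labelings with many short intervals, and these need many bits. Theorem~\ref{thm:main} shows that this is general: whenever labelings are hard to find, noisier ones are hard to describe.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and Notation}

Let $V$ be a pool of $m$ points in a metric space $(\cX,\rho)$. Repeated points count as distinct elements. A labeling is a vector $y\in\cY^V$, where $\cY$ is finite, and $\cY=\{0,1\}$ unless stated otherwise. We write $y_Q$ for the restriction of $y$ to $Q\subseteq V$, and
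\[
\err(h,y):=\tfrac1m\,|\{x\in V: h_x\ne y_x\}|.
\]
For $f:V\to\mathbb R$ and $R\subseteq V$, let $f(R):=\sum_{x\in R}f(x)$.

Fix a scale $t>0$. Distinct $x,x'\in V$ are \emph{neighbors} if $\rho(x,x')<t$. They form a \emph{blocking pair} of $y$ if also $y_x\neq y_{x'}$. A \emph{cover} of $y$ is a subset of $V$ that meets every blocking pair. Fix a minimum cover $Z(y)$ for each $y$, and put
\[
\tau(y):=|Z(y)|,\qquad \nu_y(t):=\tau(y)/m.
\]
We identify a set $R\subseteq V$ with its indicator, so that $Z(R)$ and $\tau(R)$ are defined.

An active learner knows $V$ and $\rho$, queries some coordinates of $y$, and outputs a labeling $\hat y$ of the pool. It may be randomized, and $y$ is fixed before its random choices are made. In a \emph{round}, the learner submits a set of queries and receives all the answers. A one-round learner is thus non-adaptive.

\subsection{Codes}\label{sec:codes}

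\begin{definition}
Let $H\geq1$ be an integer, $C\ge0$ and $\eta\in[0,1]$. An \emph{$(H,C,\eta)$-code} for $V$ at scale $t$ is a random nonempty set $\cC\subseteq\{0,1\}^V$ with $|\cC|\le 2^H$, such that
\[
\E\min_{c\in\cC}\err(c,y)\le C\nu_y(t)+\eta\qquad\text{for all }y\in\{0,1\}^V.
\]
\end{definition}

The existence of a code is a property of the unlabeled pool. Here are the main sources of codes.

\emph{Nets.} Fix a maximal subset of $V$ with pairwise distances at least $t/2$, and let $\cN(t/2)$ be its size. Any two pool points in the same Voronoi cell of this net are neighbors. Hence the points of a cell that lie outside $Z(y)$ share a label, and some relabeling of the net has error at most $\nu_y(t)$. This observation of \citet{KSU} gives an $(\cN(t/2),1,0)$-code.

\emph{Sample compression.} Consider a scheme that keeps $N$ labeled points, each with a symbol of side information from an alphabet $\Sigma$. It has at most $(2m|\Sigma|)^N$ possible outputs. If its sample error is at most $C\nu_y(t)+\eta$, these outputs form a code.

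\emph{Learners.} Suppose that a learner asks at most $H$ yes/no questions of any kind about $y$, and has expected error at most $C\nu_y(t)+\eta$. For each value of its random seed it has at most $2^H$ outputs, and these form an $(H,C,\eta)$-code.

\section{Main Results}\label{sec:main}

Our main result converts any code into an active learner. For $H\le m$, define
\[
L:=1+\ln\min\{m/H,\;1/\eta\},\qquad\text{where }1/0:=\infty .
\]

\begin{theorem}[Main result]\label{thm:main}
Suppose that $V$ has an $(H,C,\eta)$-code at scale $t$, where $H\le m$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1]$, there is a two-round learner that queries at most $2^{O(1/\epsilon)}HL$ labels and satisfies, for every binary labeling $y$,
\[
\E\,\err(\hat y,y)\le(1+\epsilon)\bigl(C\nu_y(t)+\eta\bigr).
\]
\item[(b)] There is a one-round learner that queries at most $280HL$ labels and has expected error at most $41(C\nu_y(t)+\eta)$ for every binary labeling $y$.
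\item[(c)] For every finite $\cY$, there is a one-round learner that queries at most $280HL$ labels and has expected error at most $164(C\nu_y(t)+\eta)$ for every $y\in\cY^V$.
\end{enumerate}
\end{theorem}

Here and below, $O(\cdot)$ hides only universal constants. In particular, nothing depends on the dimension of the space. Part (c) assumes a code only for binary labelings.

For a fixed pool and scale, let $\bits(C)$ be the least $H$ for which an $(H,C,0)$-code exists. Let $\labels(C)$ be the least $q$ such that some learner, making at most $q$ queries in any number of rounds, has expected error at most $C\nu_y(t)$ for every binary $y$. Both are at most $m$. Theorem~\ref{thm:main} and Section~\ref{sec:codes} give the following.

\begin{corollary}[Label complexity of a pool]\label{cor:char}
For every pool and scale, every $C\geq0$ and every $\epsilon\in(0,1]$,
\[
\bits(C)\le\labels(C)
\qquad\text{and}\qquad
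\labels\bigl((1+\epsilon)C\bigr)\le 2^{O(1/\epsilon)}\,\bits(C)\Bigl(1+\ln\frac{m}{\bits(C)}\Bigr).
\]
The upper bound is attained in two rounds.
\end{corollary}

The next theorem shows that the logarithm is needed.

\begin{theorem}[Active lower bound]\label{thm:lower}
Let $A\ge2$, $H\ge1$ and $1\le J\le2^H$ be integers. There are a pool of $m\le2HA^J$ points and a scale $t$ such that a $(5H,3,0)$-code exists, but
\[
\labels(A/2)\ \ge\ \frac{HJ}{2}\ \geq\ \frac{H\ln(m/2H)}{2\ln A}.
\]
\end{theorem}

To see what is gained over nets, consider a high-dimensional pool.

\begin{theorem}[Separation from partition rules]\label{thm:cube}
Let $V=\{-1,1\}^d$ with the Hamming metric, where $d$ is odd and $m=2^d$. Let $t\ge2$ be an integer.
\begin{enumerate}
\item[(a)] There is an $(H,3,0)$-code at scale $t$ with $H=(d+1)^{\lceil d/t^2\rceil}$.
\item[(b)] Let $d$ be sufficiently large, and fix any distribution over partitions of $V$ into at most $\sqrt m$ cells. There is a labeling $y$ with $\nu_y(t)\le t/\sqrt d$ for which the best labeling that is constant on each cell has expected error at least $1/10$.
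\end{enumerate}
\end{theorem}

Take $t=\lceil\sqrt d/K\rceil$, for a large fixed integer $K$. Theorem~\ref{thm:main} then gives expected error at most $4\nu_y(t)$ from $(\log m)^{O(K^2)}$ labels. On the labeling in part (b) this error is at most $8/K$, while a fixed net of $\sqrt m$ points has error at least $1/10$ however it is relabeled.

Lastly, the scale need not be known, and the output can be a nearest-neighbor classifier on all of $\cX$. Let $C_H(t)$ be the least $C\ge1$ for which $V$ has an $(H,C,0)$-code at scale $t$, or $\infty$ if there is none. For a distribution $\cD$ on $\cX\times\cY$, let $\err(h,\cD)$ be the probability that $h$ misclassifies a draw from $\cD$.

\begin{theorem}[Unknown scale]\label{thm:select}
Let $(V,y)\sim\cD^m$, where $m\ge|\cY|\geq 2$, and let $1\le H\le m$ and $\delta\in(0,1/4)$. There is a two-round learner that queries $H\cdot\mathrm{polylog}(m/\delta)$ labels and outputs the nearest-neighbor rule $h$ of a relabeled net, such that with probability at least $1-\delta$,
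\[
\err(h,\cD)\le O\left(\min_{t:\,C_H(t)<\infty}\left[C_H(t)\,\nu_y(t)+\frac{\cN(t/2)\ln m+\ln(1/\delta)}{m}\right]\right).
\]
\end{theorem}

At scales with $\cN(t/2)\le H$ we have $C_H(t)=1$, and the bracket is the usual compression bound for a relabeled net. The theorem also applies at scales whose nets are far larger than the label budget.

\section{Active Learning on a Given Region}\label{sec:region}

Until the end of Section~\ref{sec:second}, we fix a pool, a scale and an $(H,C,\eta)$-code with $H\le m$.

\subsection{Reduction to a Known Prior}

For a random binary labeling $Y$, define
\[
b(x):=\P[x\in Z(Y)],\qquad \Delta(Y):=C\,\E\tau(Y)+\eta m=C\,b(V)+\eta m .
\]

\begin{lemma}\label{lem:minimax}
Suppose that for every random binary labeling $Y$, some deterministic learner with $r$ rounds and at most $q$ queries makes at most $\beta\Delta(Y)$ mistakes in expectation. Then some randomized learner with $r$ rounds and at most $q$ queries has expected error at most $\beta(C\nu_y(t)+\eta)$ for every binary $y$.
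\end{lemma}
\begin{proof}
There are finitely many such deterministic learners, and finitely many labelings. Apply the minimax theorem to the payoff $m\cdot\err(\hat y,y)-\beta(C\tau(y)+\eta m)$.
\end{proof}

For $Q\subseteq V$, let $e_Q(x)$ be the least probability of error in predicting $Y_x$ from $Y_Q$. A learner that queries $Q$ and predicts optimally makes $e_Q(V)$ mistakes in expectation. The function $e_Q$ takes values in $[0,1/2]$, vanishes on $Q$, and does not increase when $Q$ grows.

Call $p:V\to[0,\infty)$ \emph{$b$-Lipschitz} if $|p(x)-p(x')|\le b(x)+b(x')$ for all neighbors $x,x'$. Since $Z(Y)$ is a cover, neighbors satisfy
\begin{equation}\label{eq:close}
\P[Y_x\ne Y_{x'}]\le b(x)+b(x').
\end{equation}
A predictor for $Y_x$ can also be used for $Y_{x'}$, so every $e_Q$ is $b$-Lipschitz. The level sets of such functions have small covers on average.

\begin{lemma}[Co-area]\label{lem:coarea}
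Let $p$ be $b$-Lipschitz, and let $D(a):=\{x:|p(x)-a|\le b(x)\}$. Then $D(a)$ is a cover of $\{p>a\}$, and $\int_0^\infty|D(a)|\,da\le2b(V)$.
\end{lemma}
\begin{proof}
If $p(x)>a\ge p(x')$ and neither point is in $D(a)$, then $p(x)-p(x')>b(x)+b(x')$, so the two are not neighbors. For the integral, note that $x\in D(a)$ only when $a$ lies in an interval of length $2b(x)$.
\end{proof}

\subsection{The Parity Argument}

The following lemma is the only place in the proof of Theorem~\ref{thm:main} where the code is used.

\begin{lemma}\label{lem:parity}
Let $Y^1,\ldots,Y^k$ be independent copies of $Y$, and let $R\subseteq V$. Let $F$ be a binary labeling of $V$, determined by these copies, that equals $Y^1\oplus\cdots\oplus Y^k$ on $R$. For every integer $n\ge1$ there is a set $B\subseteq R$ with $|B|\le n$ such that
\[
\sum_{x\in R}\frac{1-(1-2e_B(x))^k}{2}\ \le\ C\,\E\tau(F)+\eta m+|R|\sqrt{\frac{H\ln2}{2n}} .
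\]
\end{lemma}
\begin{proof}
Assume $R\neq\emptyset$. Draw $\cC$ and $n$ uniform points of $R$, independently of each other and of the copies. For $c\in\cC$, let $\ell(c)$ be the fraction of $R$ on which $c$ differs from $F$, and let $\hat\ell(c)$ be the corresponding fraction of the sample. Let $\hat c$ minimize $\hat\ell$, with ties broken by a fixed order. Conditionally on $F$ and $\cC$, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\[
\E\,\ell(\hat c)\le\E\min_{c\in\cC}\hat\ell(c)+\E\max_{c\in\cC}\bigl(\ell(c)-\hat\ell(c)\bigr)\le\min_{c\in\cC}\ell(c)+\sqrt{\frac{H\ln2}{2n}} .
\]
By the definition of a code, $|R|\,\E\min_c\ell(c)\le C\,\E\tau(F)+\eta m$. We can therefore fix $\cC$ and the sample so that $\sum_{x\in R}\P[\hat c_x\ne F_x]$ is at most the right-hand side in the lemma. Let $B$ be the set of sampled points.

Now $\hat c$ is a function of $Y^1_B,\ldots,Y^k_B$. Fix $x\in R$, and let $\mu_i:=\E[(-1)^{Y^i_x}\mid Y^i_B]$. These variables are independent, and $\E|\mu_i|=1-2e_B(x)$. The conditional mean of $(-1)^{F_x}$ given $Y^1_B,\ldots,Y^k_B$ is $\prod_i\mu_i$. Hence
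\[
\P[\hat c_x\ne F_x]\ \geq\ \frac{1-\E\prod_i|\mu_i|}{2}\ =\ \frac{1-(1-2e_B(x))^k}{2}.\qedhere
\]
\end{proof}

\section{The First Round}\label{sec:first}

In this section we find a query set that is good up to a constant factor. Throughout, let $n:=35H$ and $u:=\frac52\eta m$. We first show that one batch of $n$ queries takes care of most of a region, provided that the region carries little noise and has a small cover.

\begin{lemma}\label{lem:batch}
For every $R\subseteq V$ and $\theta\in(0,1/2)$ there is a set $B$ with $|B|\le n$ and
\[
|\{x\in R:e_B(x)>\theta\}|\ \le\ \frac{|R|}4+\frac{5C}2\left(\frac{3b(R)}{2\theta}+\tau(R)\right)+u .
\]
\end{lemma}
\begin{proof}
Let $k:=\lceil1/\theta\rceil\le3/(2\theta)$, and let $F$ equal $Y^1\oplus\cdots\oplus Y^k$ on $R$ and zero elsewhere. A blocking pair of $F$ either has exactly one point in $R$, or lies in $R$ and is blocking for some $Y^i$. So $Z(R)\cup\bigcup_i(Z(Y^i)\cap R)$ is a cover of $F$, and $\E\tau(F)\le\tau(R)+k\,b(R)$.

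Apply Lemma~\ref{lem:parity}. The square root is at most $1/10$. Each point with $e_B(x)>\theta$ contributes at least $(1-\exp(-2))/2>2/5$ to the left-hand side. Multiplying by $5/2$ gives the claim.
\end{proof}

Alg.~\ref{alg:raise} combines the batches. It raises a threshold $\theta$ from zero, and adds a batch whenever this removes a constant fraction of the points whose error exceeds $\theta$. Formally, let $N_Q(\theta):=|\{e_Q>\theta\}|$, and call $\theta$ \emph{useful} for $Q$ if
\[
N_Q(\theta)>u\qquad\text{and}\qquad\min_{|B|\le n}N_{Q\cup B}(\theta)\le\tfrac78N_Q(\theta).
\]
Only finitely many right-continuous step functions are involved, so the least value in the algorithm exists.

\begin{algorithm}[ht]
\caption{$\mathsf{RaiseThreshold}$}\label{alg:raise}
\begin{algorithmic}
\REQUIRE The distribution of $Y$.
\STATE $j\leftarrow0$, $Q_0\leftarrow\emptyset$, $\theta_0\leftarrow0$.
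\WHILE{some $\theta\ge\theta_j$ is useful for $Q_j$}
\STATE $\theta_{j+1}\leftarrow$ the least such $\theta$.
\STATE $Q_{j+1}\leftarrow Q_j\cup B$, where $B$ minimizes $N_{Q_j\cup B}(\theta_{j+1})$ subject to $|B|\le n$.
\STATE $j\leftarrow j+1$.
\ENDWHILE
\STATE Output $Q_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:first}
For every random binary labeling $Y$, the output $Q$ of Alg.~\ref{alg:raise} satisfies $|Q|\le280HL$ and $e_Q(V)\le41\Delta(Y)$.
\end{theorem}
\begin{proof}
We first count the iterations. Let $m_j:=N_{Q_j}(\theta_j)$. If the algorithm proceeds from $Q_j$ to $Q_{j+1}$, then $m_j>u$ and $m_{j+1}\le\frac78m_j$. If also $m_j\le n$, then one batch can contain all the remaining points, so $m_{j+1}=0$ and the algorithm stops. Thus, if there are $r\ge2$ iterations,
\[
(7/8)^{r-2}m\ge m_{r-2}>\max\{n,u\}\ge\max\{H,\eta m\}.
\]
It follows that $r\le2+8(L-1)\le8L$, and so $|Q|\le280HL$.

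To bound the error, define
\[
p(x):=\min_{0\le j\le r}\max\{\theta_j,e_{Q_j}(x)\}.
\]
Then $e_Q\le p\le e_\emptyset\le1/2$. The function $p$ is $b$-Lipschitz, since this property is preserved by maxima and minima.

Fix $\theta\in(0,1/2)$, and let $j$ be the last index with $\theta_j\le\theta$. Since the sets $Q_i$ increase, $\{p>\theta\}=\{e_{Q_j}>\theta\}$. By the choice of $j$, the value $\theta$ is not useful for $Q_j$. Hence, for every $B$ with $|B|\le n$,
\[
|\{x:e_B(x)\le\theta<p(x)\}|\ \le\ N_{Q_j}(\theta)-N_{Q_j\cup B}(\theta)\ \le\ \tfrac18|\{p>\theta\}|+u .
\]
Take the set $B$ that Lemma~\ref{lem:batch} provides for $R_\theta:=\{\theta<p\le2\theta\}$. Each point of $R_\theta$ is counted either in that lemma or in the last display. Therefore
\begin{equation}\label{eq:annulus}
\frac34|R_\theta|\ \le\ \frac18|\{p>\theta\}|+\frac{5C}2\left(\frac{3b(R_\theta)}{2\theta}+\tau(R_\theta)\right)+2u .
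\end{equation}

We integrate over $\theta\in(0,1/2)$. A point $x$ lies in $R_\theta$ exactly when $p(x)/2\le\theta<p(x)$, so
\[
\int|R_\theta|\,d\theta=\frac{p(V)}2,\qquad
\int|\{p>\theta\}|\,d\theta=p(V),\qquad
\int\frac{b(R_\theta)}\theta\,d\theta\le b(V)\ln2 .
\]
By Lemma~\ref{lem:coarea}, $D(\theta)\cup D(2\theta)$ is a cover of $R_\theta$, and so $\int\tau(R_\theta)\,d\theta\le3b(V)$. Now Eq.~(\ref{eq:annulus}) gives
\[
\tfrac14\,p(V)\le\tfrac52\bigl(\tfrac32\ln2+3\bigr)C\,b(V)+u .
\]
Thus $e_Q(V)\le p(V)\le41C\,b(V)+10\eta m\le41\Delta(Y)$.
\end{proof}

\section{The Second Round}\label{sec:second}

We now remove the constant factor. Section~\ref{sec:refine} shows that one batch of queries nearly attains the error of the code, up to a small fraction of the error that we had before the batch. Section~\ref{sec:proofmain} applies this to the posterior after the first round.

\subsection{Refining a Prediction}\label{sec:refine}

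\begin{theorem}\label{thm:second}
For every random binary labeling $Y$ and every $\epsilon\in(0,1]$, there is a set $Q$ with $|Q|\le2^{O(1/\epsilon)}HL$ and
\[
e_Q(V)\le(1+6\epsilon)\Delta(Y)+4\epsilon\,e_\emptyset(V).
\]
\end{theorem}

In this subsection $p:=e_\emptyset$, and $D(a)$ is defined from $p$ as in Lemma~\ref{lem:coarea}, with $D(\infty):=\emptyset$. Let $g_x$ be a most likely value of $Y_x$, so that $\P[Y_x\ne g_x]=p(x)$.

In Lemma~\ref{lem:batch} we paid for the whole boundary of the region. However, where $p$ is small the parity is nearly deterministic, so most of that boundary need not be deleted. The next lemma exploits this.

\begin{lemma}\label{lem:local}
Let $0<a<1/2$ and $a<a'\le\infty$. Suppose that $k$ is even, or that $k=1$ and $a'=\infty$. Given independent copies $Y^1,\ldots,Y^k$ of $Y$, there is a labeling $F$, determined by them, that equals their parity on $\{a<p\le a'\}$ and satisfies
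\[
\E\tau(F)\ \le\ k\,b(R^+)+|D(a')|+2ka\,|D(a)|,\qquad\text{where }R^+:=\{a<p+b\le a'\}.
\]
\end{lemma}
\begin{proof}
Call a point \emph{low} if $p(x)+b(x)\le a$, and \emph{high} if $p(x)-b(x)>a'$. Let $S$ be the set of points that are neither. Then
\[
\{a<p\le a'\}\ \subseteq\ S\ \subseteq\ R^+\cup D(a').
\]
Let $W:=Y^1\oplus\cdots\oplus Y^k$. The set $Z:=\bigcup_iZ(Y^i)$ is a cover of $W$. Let $w:=0$ if $k$ is even, and $w:=g$ if $k=1$. In both cases $w$ is the parity of $k$ copies of $g$, so $\P[W_x\ne w_x]\le k\,p(x)$. Define $F$ to be $W$ on $S$ and $w$ elsewhere.

Let $T$ be the set of points $x\in S\setminus Z$ that have a low neighbor $x'$ with $W_x\ne w_{x'}$. We claim that
\[
(Z\cap R^+)\cup D(a')\cup T
\]
is a cover of $F$. Note that this set contains $Z\cap S$. Consider neighbors $x,x'$ with $F_x\ne F_{x'}$.
\begin{itemize}
\item If both lie in $S$, they form a blocking pair of $W$, so one of them is in $Z\cap S$.
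\item If $x\in S$ and $x'$ is high, then $p(x)+b(x)\ge p(x')-b(x')>a'\ge p(x)-b(x)$. Hence $x\in D(a')$.
\item If $x\in S$ and $x'$ is low, then $x\in Z\cap S$ or $x\in T$.
\item It is impossible that both lie outside $S$. This is clear for even $k$. For $k=1$ both points would be low, with $g_x\ne g_{x'}$. Then Eq.~(\ref{eq:close}) would give $1\le p(x)+p(x')+\P[Y_x\ne Y_{x'}]\le2a<1$.
\end{itemize}

We have $\E|Z\cap R^+|\le k\,b(R^+)$, so it remains to bound $\E|T|$. Let $x\in S$ have a low neighbor $x'$. Then
\[
p(x)-b(x)\le p(x')+b(x')\le a<p(x)+b(x),
\]
so $x\in D(a)$. The event $\{x\notin Z,\ W_x\ne w_{x'}\}$ implies that $x'\in Z$ or $W_{x'}\ne w_{x'}$. Its probability is thus at most $k(b(x')+p(x'))\le ka$. This event depends on $x'$ only through the bit $w_{x'}$, so the low neighbors of $x$ give rise to at most two distinct events. Hence $\P[x\in T]\le2ka$, and $\E|T|\le2ka|D(a)|$.
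\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Let $P:=p(V)$ and $\Lambda:=\exp(1/\epsilon)$. We may assume $P>0$. Draw $\xi$ uniformly from $[0,1]$, and set
\[
a_0:=\infty,\qquad a_j:=\Lambda^{-j-\xi}\ \ (j\ge1),\qquad R_j:=\{a_{j+1}<p\le a_j\}\ \ (j\ge0).
\]
Note that $\Lambda^{-2}\le a_1<1/2$. By a change of variables, every measurable $\varphi\ge0$ satisfies
\begin{equation}\label{eq:shift}
\E_\xi\sum_{j\ge1}\varphi(a_j)\le\epsilon\int_0^\infty\varphi(a)\,\frac{da}{a}.
\end{equation}
Let $k_0:=1$, and for $j\ge1$ let $k_j$ be the least even integer in $[1/a_j,2/a_j]$. Then $k_j\,p(x)\ge\Lambda^{-2}$ for all $j\geq0$ and $x\in R_j$.

Let $F_j$ be the labeling of Lemma~\ref{lem:local} for $a=a_{j+1}$, $a'=a_j$ and $k=k_j$. Apply Lemma~\ref{lem:parity} to $R_j$ and $F_j$ with $n:=\lceil H\Lambda^4/\epsilon^2\rceil$, and call the resulting set $B_j$. The last term in that lemma is at most $\epsilon\Lambda^{-2}|R_j|\le\epsilon k_j\,p(R_j)$. For $z\in[0,1/2]$ we have
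\[
\tfrac12\bigl(1-(1-2z)^k\bigr)\ge kz-k(k-1)z^2 .
\]
Using $e_{B_j}\le p$ and dividing by $k_j$, we obtain
\begin{equation}\label{eq:level}
e_{B_j}(R_j)\ \le\ \frac{C\,\E\tau(F_j)}{k_j}+\frac{\eta m}{k_j}+\epsilon\,p(R_j)+(k_j-1)\sum_{x\in R_j}p(x)^2 .
\end{equation}

We sum the four terms on the right over $j\ge0$, and average over $\xi$. The sets $\{a_{j+1}<p+b\le a_j\}$ are disjoint, and $1/k_j\le a_j$ for $j\ge1$. So Lemma~\ref{lem:local} gives
\[
\sum_{j\ge0}\frac{\E\tau(F_j)}{k_j}\le b(V)+3\sum_{j\ge1}a_j|D(a_j)|.
\]
By Eq.~(\ref{eq:shift}) and Lemma~\ref{lem:coarea}, this has mean at most $(1+6\epsilon)b(V)$. For the second term, $\sum_j1/k_j\le1+1/(\Lambda-1)\le1+\epsilon$. The third term sums to at most $\epsilon P$. The fourth term vanishes for $j=0$, and a point $x$ contributes to its sum at most
\[
\sum_{j\ge1}\frac{2p(x)^2}{a_j}\,\one[a_j\ge p(x)].
\]
By Eq.~(\ref{eq:shift}), this has mean at most $2\epsilon\,p(x)$. We can therefore fix $\xi$ so that
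\begin{equation}\label{eq:total}
\sum_{j\ge0}e_{B_j}(R_j)\le(1+6\epsilon)C\,b(V)+(1+\epsilon)\eta m+3\epsilon P .
\end{equation}

Only a few of the sets $B_j$ are needed. Let $Q$ consist of the points with $p(x)>P/H$, of which there are at most $H$, together with $B_j$ for each $j$ such that $R_j$ contains a point with
\[
\epsilon\max\{P/m,\eta\}<p(x)\le P/H .
\]
Since $p\le1$, any two such values of $p$ are within a factor $\epsilon^{-1}\min\{m/H,1/\eta\}$ of each other. Hence the number of these $j$ is at most $2+\epsilon(\ln(1/\epsilon)+L-1)\le3L$, and $|Q|\le H+3Ln\le 2^{O(1/\epsilon)}HL$. The points with $p(x)\le\epsilon\max\{P/m,\eta\}$ contribute at most $\epsilon P+\epsilon\eta m$ to $e_Q(V)$. Every other point is either in $Q$ or accounted for in Eq.~(\ref{eq:total}). Adding the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

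Part (b) follows from Theorem~\ref{thm:first} and Lemma~\ref{lem:minimax}.

For part (a), fix a random labeling $Y$, and first query the set $Q$ of Theorem~\ref{thm:first}. Given the answers $\omega=Y_Q$, let $Y^\omega$ have the conditional distribution of $Y$. In the second round, query the set that Theorem~\ref{thm:second} provides for $Y^\omega$ with parameter $\epsilon':=\epsilon/170$, and then predict optimally. The mean of $\Delta(Y^\omega)$ over $\omega$ is $\Delta(Y)$. The mean of the quantity $e_\emptyset(V)$, computed for $Y^\omega$, equals $e_Q(V)$, computed for $Y$, which is at most $41\Delta(Y)$. The expected number of mistakes is therefore at most
\[
(1+6\epsilon')\Delta(Y)+164\epsilon'\Delta(Y)=(1+\epsilon)\Delta(Y).
\]
Lemma~\ref{lem:minimax} gives part (a).

For part (c), draw the random seed of the learner in part (b), and query its set. This set does not depend on the labels. So for every $\sigma:\cY\to\{0,1\}$ we can compute that learner's output $h^\sigma$ on the binary labeling $\sigma\circ y$. Let $\sigma$ be uniformly random, and let $\hat y_x$ be a label $a$ that minimizes $\P_\sigma[\sigma(a)\ne h^\sigma_x]$. If $\hat y_x\ne y_x$, then
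\[
\tfrac12=\P_\sigma[\sigma(\hat y_x)\ne\sigma(y_x)]\le2\,\P_\sigma[\sigma(y_x)\ne h_x^\sigma].
\]
Thus $\err(\hat y,y)\le4\,\E_\sigma\err(h^\sigma,\sigma\circ y)$. A cover of $y$ is also a cover of $\sigma\circ y$, so $\nu_{\sigma\circ y}(t)\le\nu_y(t)$. Averaging over the seed gives part (c). \qed

\section{Model Selection}\label{sec:select}

We now prove Theorem~\ref{thm:select}. We use the bound for compression with side information of \citet[Section 6.1]{KSU}. Let $m\ge|\cY|$ and $\delta\in(0,1/4)$, and put
\[
\phi_N:=\frac{(N+1)\ln(m|\cY|)+\ln(1/\delta)}{m}.
\]
With probability at least $1-\delta$ over $(V,y)\sim\cD^m$, every nearest-neighbor rule $h$ on $N<m$ arbitrarily relabeled pool points, with sample error $\gamma\le1/2$, satisfies
\[
\err(h,\cD)\le\frac{m}{m-N}\Bigl(\gamma+\frac23\phi_N+\frac3{\sqrt2}\sqrt{\gamma\phi_N}\Bigr).
\]
In particular $\err(h,\cD)=O(\gamma+\phi_N)$. This last bound is trivial when $\gamma>1/2$ or $N>m/2$, so it holds without restriction.

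\begin{proof}[Proof of Theorem~\ref{thm:select}]
A positive value of $\nu_y(t)$ is at least $1/m$, so a finite $C_H(t)$ is at most $m$. The neighbor graphs at different scales form a finite chain. For $i=0,\ldots,\lceil\log_2m\rceil$, consider the scales that admit an $(H,2^i,0)$-code. If there are any, let $t_i$ be one with the smallest neighbor graph. In the first round, run the learner of Theorem~\ref{thm:main}(c) independently $\lceil\log_2(3/\delta)\rceil$ times at each $t_i$. This gives $K=O(\log m\log(1/\delta))$ candidate labelings, using $O(KH\log m)$ labels.

Let $t$ attain the minimum in the theorem, and choose $i$ with $C_H(t)\le2^i\le2C_H(t)$. Then $\nu_y(t_i)\le\nu_y(t)$. By Markov's inequality, with probability at least $1-\delta/3$ the best candidate $f^*$ has error
\[
\gamma^*:=\err(f^*,y)\le656\,C_H(t)\,\nu_y(t).
\]

The second round is a standard tournament \citep[cf.][]{Han12}. For each pair of distinct candidates, query $O(\log(K/\delta))$ uniform points from the set on which they differ. One candidate \emph{beats} the other if it is correct on more than half of these points. Let $\hat y$ be a candidate that minimizes the largest distance $\err(\hat y,f)$ to a candidate $f$ that beats it, where an empty maximum is zero.

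If $\err(f,f^*)>4\gamma^*$, then $f^*$ is correct on more than three quarters of the points on which the two differ. By Hoeffding's inequality, with probability at least $1-\delta/3$ it beats every such $f$. Two candidates cannot beat each other, so on this event the minimized quantity is at most $4\gamma^*$ for $f^*$. It exceeds $4\gamma^*$ for every $f$ with $\err(f,f^*)>4\gamma^*$. Hence $\err(\hat y,y)\le5\gamma^*$.

Finally, among the relabeled nets at all scales, output the rule $h$ that minimizes $\err(h,\hat y)+\phi_N$, where $N$ is its size. This requires no labels. Some relabeling of the $t/2$-net has error at most $\nu_y(t)$ with respect to $y$, so
\[
\err(h,y)+\phi_N\le\nu_y(t)+\phi_{\cN(t/2)}+2\,\err(\hat y,y).
\]
The compression bound, applied with confidence parameter $\delta/3$, completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

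The pool consists of blocks of $J$ different sizes. An encoder can concentrate on the few sizes that matter for the given labeling, whereas a learner has to search all of them.

\textbf{The pool.} For each \emph{level} $j\in\{1,\ldots,J\}$, take $H$ disjoint blocks of $A^j$ points. Designate $A^{j-1}$ points of each such block as its \emph{neck}. Distinct points are at distance $1$ if they lie in the same block or if both lie in necks, and at distance $2$ otherwise. This is a metric, and $m\le2HA^J$. Let $t=2$.

\textbf{The code.} Fix $y$. The neck points outside $Z(y)$ share a label $a$, where we take $a=0$ if there are none. Call a block \emph{deviant} if it has a point outside $Z(y)$ with label $1-a$. In a deviant block all points outside $Z(y)$ have this label, so its neck is contained in $Z(y)$. Thus the total size $M$ of the deviant necks is at most $\tau(y)$.

Let $\ell$ be the least positive integer with $M\le HA^\ell$. Then $\ell\le J$. Encode $y$ by the labeling that equals $1-a$ on the deviant blocks of level at least $\ell$, and $a$ elsewhere. Outside $Z(y)$, it can err only on blocks of level below $\ell$. There are no such blocks if $\ell=1$. Otherwise they contain at most $2HA^{\ell-1}<2M$ points. So the number of mistakes is at most $3\tau(y)$.

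To count the codewords, fix $a$ and $\ell$. A codeword is then specified by a family $\cK$ of blocks of level at least $\ell$, whose total neck size $M(\cK)$ is at most $HA^\ell$. The number of these families is at most
\[
\sum_{\cK}2^{H-M(\cK)/A^\ell}\ \le\ 2^H\prod_{j\ge\ell}\Bigl(1+2^{-A^{j-1-\ell}}\Bigr)^H\ \le\ 2^{3H}.
\]
Here we bounded the factor for $j=\ell$ by $2^H$, and used $\prod_{i\ge0}(1+2^{-2^i})=2$ for the others. In all there are at most $2J\cdot2^{3H}\le2^{5H}$ codewords.

\textbf{The learner.} Suppose that a learner has expected error at most $(A/2)\nu_y(t)$ for every $y$. On the zero labeling it must output zero with probability one. Suppose that, on this labeling, it avoids some block $R$ with probability greater than $1/2$. Then on the indicator of $R$ it makes more than $|R|/2$ mistakes in expectation. The neck of $R$ is a cover of this indicator, so $|R|/2\ge(A/2)\tau(R)$, a contradiction. Hence each of the $HJ$ blocks is queried with probability at least $1/2$, and the expected number of queries on the zero labeling is at least $HJ/2$. \qed

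\subsection{Proof of Theorem~\ref{thm:cube}}

\textbf{Part (a).} We use low-degree approximation, as in \citet{LMN}. Let $j:=\lceil d/t^2\rceil$, and let $\cC$ consist of all labelings $\one[f\ge1/2]$ with $f$ a multilinear polynomial of degree less than $j$. These polynomials form a space of dimension at most $(d+1)^{j-1}$, which bounds the VC dimension of $\cC$. By Sauer's lemma, $\log_2|\cC|\le(d+1)^{j-1}\log_2(m+1)\le(d+1)^j$.

Fix $y$, and let $S$ be the set of points outside $Z(y)$ with label $1$. Define $f(x):=\max\{0,1-\rho(x,S)/t\}$, with $f:=0$ if $S$ is empty. Then $f=y$ outside $Z(y)$. Along an edge of the cube, $f$ changes by at most $1/t$. Since $t>1$, it changes only on the at most $d\,\tau(y)$ edges that meet $Z(y)$. Its Fourier coefficients therefore satisfy
\[
\sum_{I\subseteq\{1,\ldots,d\}}|I|\,\hat f(I)^2=\frac1{2m}\sum_{\text{edges }\{x,x'\}}(f(x)-f(x'))^2\le\frac{d\,\nu_y(t)}{2t^2}.
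\]
Let $f_{<j}$ be the part of $f$ of degree less than $j$. The mean of $(f-f_{<j})^2$ over the cube is at most $d\,\nu_y(t)/(2t^2j)\le\nu_y(t)/2$. If the codeword $\one[f_{<j}\ge1/2]$ errs at $x\notin Z(y)$, then $|f(x)-f_{<j}(x)|\ge1/2$. This happens on at most a $2\nu_y(t)$ fraction of the cube, so the codeword has error at most $3\nu_y(t)$.

\textbf{Part (b).} For $v\in\{-1,1\}^d$, let $y^v_x:=\one[\langle v,x\rangle>0]$. The set $\{x:0<\langle v,x\rangle<2t\}$ is a cover of $y^v$. It consists of at most $t$ layers of the cube, each containing at most a $1/\sqrt d$ fraction of the points. So $\nu_{y^v}(t)\le t/\sqrt d$.

Fix a partition into at most $2^{d/2}$ cells. Let $X$ be uniform in $V$, and let $X'$ be uniform in the cell of $X$. Then $X'$ is uniform in $V$ as well. A ball of radius $d/10$ has at most $2^{0.47d}$ points, so summing over the cells gives
\[
\P[\rho(X,X')\le d/10]\le2^{d/2}\cdot2^{0.47d}\cdot2^{-d}=o(1).
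\]
Let $v$ be uniformly random, and suppose that $\rho(x,x')>d/10$. Split $\langle v,x\rangle=S_1+S_2$, where $S_1$ is the sum over the coordinates on which $x$ and $x'$ differ. Then $y^v_x\ne y^v_{x'}$ exactly when $|S_1|>|S_2|$. By the central limit theorem, this has probability at least $\frac2\pi\arctan\frac13-o(1)$, uniformly over such pairs. Since $\frac2\pi\arctan\frac13>0.204$, we get $\P[y^v_X\ne y^v_{X'}]\ge1/5$ for large $d$.

For each $v$, any labeling $h$ that is constant on the cells satisfies $\P[y^v_X\ne y^v_{X'}\mid v]\le2\,\err(h,y^v)$. Hence $\E_v\min_h\err(h,y^v)\ge1/10$. Average over the partition, and fix a vector $v$ for which the bound still holds. \qed

\section{Discussion}\label{sec:discussion}

We have shown that, for the noisy-margin benchmark, finding a good description of the labels costs only a logarithmic factor more than writing it down. To bound the label complexity of a pool, it is enough to bound the number of labelings needed to approximate all the others. No query strategy has to be designed. The proof of Theorem~\ref{thm:main} uses the metric only through its neighbor graph, so that theorem applies to semimetrics as well.

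The main limitation is computational. The learners can be computed from the unlabeled pool, but they are optimal strategies in a very large game, and we do not know when the same guarantees can be obtained in polynomial time. We also do not know whether the factor $1+\epsilon$ can be attained in one round, or with a polynomial dependence on $1/\epsilon$. Finally, our label budget is fixed in advance, while that of MARMANN adapts to the labels it sees. It would be interesting to know whether variable-length codes characterize learners of that kind.

\begin{thebibliography}{99}

\bibitem[Brakensiek and Guruswami(2025)]{BG}
J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In \emph{STOC}, 2025. arXiv:2411.03451.

\bibitem[Cesa-Bianchi et~al.(2010)]{CGVZ}
N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella. Active learning on trees and graphs. In \emph{COLT}, 2010.

\bibitem[Dasgupta(2004)]{Das04}
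S.~Dasgupta. Analysis of a greedy active learning strategy. In \emph{NIPS}, 2004.

\bibitem[Garg et~al.(2004)]{GVY}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis. Multiway cuts in node weighted graphs. \emph{Journal of Algorithms}, 50, 2004.

\bibitem[Gilmer(2022)]{Gil}
J.~Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

\bibitem[Gottlieb et~al.(2014)]{GKN14}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. In \emph{NIPS}, 2014.

\bibitem[Gottlieb et~al.(2017)]{GKN17}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Nearly optimal classification for semimetrics. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Guillory and Bilmes(2009)]{GB09}
A.~Guillory and J.~Bilmes. Label selection on graphs. In \emph{NIPS}, 2009.

\bibitem[Guillory and Bilmes(2011)]{GB11}
A.~Guillory and J.~Bilmes. Active semi-supervised learning using submodular functions. In \emph{UAI}, 2011.

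\bibitem[Guruswami and Sahai(1999)]{GS}
V.~Guruswami and A.~Sahai. Multiclass learning, boosting, and error-correcting codes. In \emph{COLT}, 1999.

\bibitem[Hanneke(2012)]{Han12}
S.~Hanneke. Activized learning: Transforming passive to active with improved label complexity. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Hanneke and Yang(2015)]{HY}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Hochbaum and Maass(1985)]{HM}
D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32, 1985.

\bibitem[John et~al.(2026)]{JMP}
J.~John, S.~Meierhans, and M.~Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.

\bibitem[Kane et~al.(2017)]{KLMZ}
D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.

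\bibitem[Kontorovich et~al.(2018)]{KSU}
A.~Kontorovich, S.~Sabato, and R.~Urner. Active nearest-neighbor learning in metric spaces. \emph{Journal of Machine Learning Research}, 18, 2018. arXiv:1605.06792.

\bibitem[Krieg and Ullrich(2021)]{KU}
D.~Krieg and M.~Ullrich. Function values are enough for $L_2$-approximation. \emph{Foundations of Computational Mathematics}, 21, 2021.

\bibitem[Kulkarni et~al.(1993)]{KMT}
S.~R. Kulkarni, S.~K. Mitter, and J.~N. Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 11, 1993.

\bibitem[Linial et~al.(1993)]{LMN}
N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM}, 40, 1993.

\bibitem[Price and Zhou(2023)]{PZ}
E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023.

\bibitem[Sugiyama and Uchida(2026)]{SU}
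K.~Sugiyama and M.~Uchida. Pool-based active learning as noisy lossy compression: Characterizing label complexity via finite blocklength analysis. arXiv:2602.05333, 2026.

\bibitem[Wiener et~al.(2015)]{WHE}
Y.~Wiener, S.~Hanneke, and R.~El-Yaniv. A compression technique for analyzing disagreement-based active learning. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Yao(1982)]{Yao}
A.~C. Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}

\end{document}
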